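# INTERPOLATING NORMALIZING CONSTANTS VIA BRIDGE SAMPLING: A BROWNIAN BOUND FOR ONE-PARAMETER FAMILIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $p_\theta=q_\theta/c(\theta)$, $a\le\theta\le b$, be a one-parameter exponential family, with independent draws available at finitely many parameter values, including $a$ and $b$. Optimal bridge sampling then estimates the whole curve $\log c(\theta)$. We ask what can be said about the error of this curve from one number, the asymptotic variance $V$ for $\log\{c(b)/c(a)\}$. We show that the covariance of the limiting error process is at most, as a quadratic form, that of a time-changed Brownian motion with final variance $V$. This holds for every such family, any number of sampled densities and any sampling proportions. Thus no intermediate ratio has a larger asymptotic variance than the end-to-end ratio, and 2.24 end-to-end standard errors give an asymptotic 95% band for the entire curve. The Brownian bound cannot be improved, and its proof rests on an inequality for totally positive matrices. With two parameters, the corresponding claim for the convex hull of the sampled values fails by an unbounded factor. For two sampled densities we also give a finite-sample bound, up to an absolute constant.

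*Key words and phrases:* Bridge sampling, corner cutting, free-energy curve, maximum principle, multiple histogram method, simultaneous confidence band, total positivity.

## 1. Motivation and the Question

Normalizing constants are often needed along a curve. Examples are a partition function over a range of temperatures, a likelihood with an intractable constant, and a Bayes factor as a function of a hyperparameter. Draws are made at a few parameter values and are reweighted to fill in the rest.

Meng and Wong (1996, Section 8) proposed an identity for this purpose. They expected that draws which link two densities well would also serve for any density "between" them, and they suggested using convex regions when the parameter is a vector. These expectations lead to a precise question: *does the error of the ratio between the two ends control the error everywhere in between?*

There are two reasons for doubt. An intermediate density can concentrate in a region that none of the samples visits often. Moreover, errors on different parts of the curve can be negatively correlated, so a small total might conceal large excursions.

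For one-parameter exponential families and independent draws, the answer to first order is nevertheless yes, with constant one. The worst case is an error curve with independent increments. Section 2 defines the estimator, Sections 3 and 4 state and prove the bound, and Section 5 turns it into confidence bands. Section 6 shows that the bound is sharp and marks its limits. Section 7 treats finite samples and dependent draws, and Section 8 discusses related work.

## 2. The Interpolating Estimator and Its Error

A matrix or kernel is *totally positive* if all its minors, with rows and columns in increasing order, are non-negative. It is *strictly* so if they are all positive. We consider families

$$p_\theta(w)=\frac{q_\theta(w)}{c(\theta)},\qquad q_\theta(w)=q_*(w)\,k(\theta,T(w)),\qquad a\le\theta\le b, \tag{2.1}$$

where $T$ is a real statistic and $k>0$ is totally positive. The sample space is arbitrary. The main case is the exponential family, $k(\theta,x)=e^{\theta x}$ (Karlin (1968)). It includes tempering, power posteriors, and the geometric path $q_0^{1-\theta}q_1^\theta$ between any two densities with a common support.

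Let $a\le\theta_1<\cdots<\theta_m\le b$. We have $n_i=ns_i$ draws $w_{ij}$ from $p_{\theta_i}$, all independent, where the $s_i>0$ are fixed and sum to one. Write $E_\theta$ for expectation under $p_\theta$, and put

$$p_{mix}=\sum_i s_ip_{\theta_i},\qquad f_\theta=p_\theta/p_{mix}.$$

We assume that

$$f_a,\ f_b\in L^2(p_{mix}). \tag{2.2}$$

This is automatic when $a$ and $b$ are sampled. The $2\times2$ minors of $k$ give $p_\theta\le C_\theta(p_a+p_b)$ for a constant $C_\theta$, so every $f_\theta$ is then square integrable.

The estimator is defined, up to a common factor, by

$$\hat c(\theta)=\sum_{i,j}\frac{q_\theta(w_{ij})}{\sum_l n_lq_{\theta_l}(w_{ij})/\hat c(\theta_l)}. \tag{2.3}$$

One first solves these equations at the sampled values and then evaluates (2.3) elsewhere. For $m=2$ this is identity (8.3) of Meng and Wong, used with their optimal iterated bridge. For general $m$ it is the estimator of Vardi (1985) and Geyer (1994), known in physics as the multiple histogram method or MBAR. Its error curve is

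$$\varepsilon(\theta)=\log\frac{\hat c(\theta)}{\hat c(a)}-\log\frac{c(\theta)}{c(a)}.$$

To describe this error, define

$$Q(g,g')=\sum_i s_i\,\mathrm{Cov}_{\theta_i}(g,g'),\qquad Q(g)=Q(g,g).$$

On $L^2(p_{mix})$, the form $Q$ is the squared norm minus a form of finite rank, and it vanishes only on constants. It therefore makes $L^2(p_{mix})$, modulo constants, a Hilbert space. Let $g_\theta$ be the element with

$$Q(g_\theta,g)=E_\theta g-E_ag\qquad\text{for all }g. \tag{2.4}$$

Let $Z$ be the centered Gaussian process with covariance $Q(g_t,g_{t'})$. The next lemma is a form of the standard limit theory (Gill, Vardi and Wellner (1988)), and is derived in the Appendix.

**Lemma 1.** *Under* (2.1) *and* (2.2)*, for each $\theta$,*

$$\varepsilon(\theta)=\frac1n\sum_{i,j}\{g_\theta(w_{ij})-E_{\theta_i}g_\theta\}+o_p(n^{-1/2}). \tag{2.5}$$

*For an exponential family, $Z$ has continuous paths and $\sqrt n\,\varepsilon$ converges weakly to $Z$ in $C[a,b]$.*

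The asymptotic variance for $\log\{c(t')/c(t)\}$ is thus

$$V(t,t')=\mathrm{Var}\{Z(t')-Z(t)\}=\sup_{g:\,Q(g)>0}\frac{(E_{t'}g-E_tg)^2}{Q(g)}. \tag{2.6}$$

We call $V=V(a,b)$ the *end-to-end variance*.

## 3. A Brownian Bound

Define the *clock*

$$\tau(\theta)=\mathrm{Cov}\{Z(\theta),Z(b)\}=E_\theta g_b-E_ag_b .$$

**Theorem 1.** *Assume* (2.1) *and* (2.2)*, with independent draws at parameter values in $[a,b]$. Then $\tau$ is non-decreasing, with $\tau(a)=0$ and $\tau(b)=V$. For all $a=t_1<\cdots<t_K=b$ and all real $\rho_1,\dots,\rho_{K-1}$,*

$$\mathrm{Var}\Big[\sum_k\rho_k\{Z(t_{k+1})-Z(t_k)\}\Big]\le\sum_k\rho_k^2\{\tau(t_{k+1})-\tau(t_k)\}. \tag{3.1}$$

*That is, the covariance of $Z$ is at most that of $B(\tau(\cdot))$, where $B$ is a standard Brownian motion.*

Equality holds when all $\rho_k=1$, so nothing is lost at the endpoint. Taking a single non-zero $\rho_k$ gives a maximum principle.

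**Corollary 1.** *Under the assumptions of Theorem 1, $V(t,t')\le\tau(t')-\tau(t)\le V$ whenever $a\le t<t'\le b$. Moreover $\sum_kV(t_k,t_{k+1})\le V$ for every partition of $[a,b]$.*

For two samples, drawn at $a$ and $b$, everything is explicit. Put

$$\pi=\frac{n_2p_b}{n_1p_a+n_2p_b},\qquad \lambda=\int\frac{n_1n_2\,p_ap_b}{n_1p_a+n_2p_b}.$$

Substitution in (2.4) shows that $g_b=n\pi/\lambda$. Hence

$$\frac{\tau(\theta)}{n}=\frac{E_\theta\pi-E_a\pi}{\lambda},\qquad \frac Vn=\frac1\lambda-\frac1{n_1}-\frac1{n_2}. \tag{3.2}$$

The second expression is the minimum error (3.4) of Meng and Wong. Their formula for one ratio therefore bounds the asymptotic variance of every intermediate ratio.

Inequality (3.1) would be immediate if the increments of $Z$ were positively correlated, but they need not be. For $p_\theta=N(\theta,1)$ with draws at $0$, the derivatives $Z'(t)$ and $Z'(t')$ have covariance $(1+tt')e^{tt'}$, which is negative when $tt'<-1$.

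## 4. An Inequality for Totally Positive Matrices

For a vector $g$, write $\Delta g(k)=g(k+1)-g(k)$.

**Lemma 2.** *Let $P$ be a strictly totally positive $K\times K$ stochastic matrix, $K\ge2$, and let $s$ be a positive probability vector. Let $(Y,X)$ have probabilities $s_iP_{ij}$, and put $Q(g)=E\,\mathrm{Var}\{g(X)\mid Y\}$. Let $g^*$ satisfy $Q(g^*,g)=Pg(K)-Pg(1)$ for all $g$. Then $h=Pg^*$ is strictly increasing, and for every $g$,*

$$\sum_{k=1}^{K-1}\frac{\{\Delta Pg(k)\}^2}{\Delta h(k)}\le Q(g). \tag{4.1}$$

We use two classical facts (Whitney (1952), Loewner (1955); see Pinkus (2010)).

(F1) A non-singular totally positive matrix is a product of diagonal matrices with positive diagonal and of matrices that differ from the identity by one positive entry adjacent to the diagonal.

(F2) Every totally positive matrix is a limit of strictly totally positive matrices.

We also use the monotone likelihood ratio property. If a joint probability matrix has positive marginals and non-negative $2\times2$ minors, then conditional expectation in either direction preserves non-decreasing functions. If these minors are positive, it maps non-constant non-decreasing functions to strictly increasing ones.

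**Proof of Lemma 2.** *Step 1: monotonicity.* Let $\sigma=(-1/s_1,0,\dots,0,1/s_K)$ and $\phi=h+\sigma$, and let $Rf(x)=E\{f(Y)\mid X=x\}$. The equation for $g^*$ says that

$$E[\{g^*(X)-h(Y)\}g(X)]=E\{\sigma(Y)g(X)\}\qquad\text{for all }g.$$

Hence

$$g^*=R\phi=RPg^*+R\sigma. \tag{4.2}$$

Iterating gives $g^*=\sum_{r<N}(RP)^rR\sigma+(RP)^Ng^*$. Each term of the sum is non-decreasing. The last term tends to a constant, because $RP$ is a positive stochastic matrix. So $g^*$ is non-decreasing, and $\phi$ is non-decreasing and non-constant. It follows that $g^*=R\phi$ and $h=Pg^*$ are strictly increasing.

*Step 2: factorization.* Write $P=F_L\cdots F_1$ as in (F1). Put $v_0=\mathbf 1$ and $v_l=F_lv_{l-1}$, so that $v_L=\mathbf 1$. The matrices

$$C_l=\mathrm{diag}(v_l)^{-1}F_l\,\mathrm{diag}(v_{l-1})$$

are stochastic and totally positive, and their product is $P$. Discard those that equal the identity. Each remaining $C_l$ moves one state $i$ to a neighboring state with some probability $\beta\in(0,1)$, and fixes the other states.

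We can therefore realize $(Y,X)$ as the ends of a Markov chain

$$Y=Y_L\to Y_{L-1}\to\cdots\to Y_0=X,$$

in which the step out of $Y_l$ uses $C_l$. Define

$$g_l(y)=E\{g(Y_0)\mid Y_l=y\},\quad h_l(y)=E\{g^*(Y_0)\mid Y_l=y\},\quad \phi_l(y)=E\{\phi(Y_L)\mid Y_l=y\}.$$

Every $h_l$ is strictly increasing, because each $C_l$ preserves this property. Every $\phi_l$ is non-decreasing, because the joint probability matrix of $(Y_L,Y_l)$ is totally positive with positive marginals.

*Step 3: a non-negative flux.* For $0\le k\le K$, put

$$J_l(k)=E\big[\{\phi(Y_L)-g^*(Y_0)\}\,1\{Y_l>k\}\big].$$

By (4.2), $g^*(Y_0)=E\{\phi(Y_L)\mid Y_0\}$. Therefore $J_l(0)=J_l(K)=0$ and $J_0\equiv0$. At the other end,

$$J_L(k)=\sum_{i>k}s_i\sigma_i=1,\qquad 1\le k<K.$$

The Markov property gives

$$J_l(k)=E\,\mathrm{Cov}\big(\phi_l(Y_l),\,1\{Y_l>k\}\mid Y_0\big)\ge0, \tag{4.3}$$

since both arguments of the covariance are non-decreasing functions of $Y_l$. Now define

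$$\Psi_l=\sum_{k=1}^{K-1}J_l(k)\,\frac{\{\Delta g_l(k)\}^2}{\Delta h_l(k)}.$$

Then $\Psi_0=0$, and $\Psi_L$ is the left side of (4.1).

*Step 4: the effect of one factor.* We claim that

$$\Psi_l-\Psi_{l-1}\le E\{g_{l-1}(Y_{l-1})-g_l(Y_l)\}^2. \tag{4.4}$$

Reversing the order of the states and changing the signs of $\phi$ and $g^*$ leaves each $\Psi_l$ unchanged. So we may suppose that $C_l$ moves $i$ to $i+1$. Put

$$\omega=\Pr(Y_l=i),\qquad d_k=\Delta g_{l-1}(k),\qquad \eta_k=\Delta h_{l-1}(k).$$

The right side of (4.4) equals $\omega\beta(1-\beta)d_i^2$.

For $k\ne i$, the events $\{Y_l>k\}$ and $\{Y_{l-1}>k\}$ coincide, so $J_l(k)=J_{l-1}(k)$. For $k=i$, they differ by the event $\{Y_l=i,\,Y_{l-1}=i+1\}$, so

$$J_{l-1}(i)=J_l(i)+\omega\beta\{\phi_l(i)-h_{l-1}(i+1)\}.$$

We also have

$$J_l(i-1)-J_l(i)=\omega\{\phi_l(i)-h_l(i)\},\qquad h_l(i)=h_{l-1}(i+1)-(1-\beta)\eta_i.$$

Eliminating $\phi_l(i)$ yields the balance equation

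$$\beta J_l(i-1)+(1-\beta)J_l(i)-J_{l-1}(i)=\omega\beta(1-\beta)\eta_i. \tag{4.5}$$

Only two differences change from $g_{l-1}$ to $g_l$:

$$\Delta g_l(i-1)=d_{i-1}+\beta d_i,\qquad \Delta g_l(i)=(1-\beta)d_i.$$

The same holds for $h_l$, with $\eta$ in place of $d$. By the Cauchy–Schwarz inequality,

$$\frac{(d_{i-1}+\beta d_i)^2}{\eta_{i-1}+\beta\eta_i}\le\frac{d_{i-1}^2}{\eta_{i-1}}+\beta\frac{d_i^2}{\eta_i}.$$

Multiply this by $J_l(i-1)$, which is non-negative by (4.3). When $i=1$, this term is absent and $J_l(0)=0$. In either case,

$$\Psi_l-\Psi_{l-1}\le\{\beta J_l(i-1)+(1-\beta)J_l(i)-J_{l-1}(i)\}\frac{d_i^2}{\eta_i}=\omega\beta(1-\beta)d_i^2,$$

where the equality is (4.5). This proves (4.4).

Finally, $g_L(Y_L),\dots,g_0(Y_0)$ is a martingale. The right sides of (4.4) therefore sum to $E\{g(X)-Pg(Y)\}^2=Q(g)$. ∎

**Proof of Theorem 1.** By refining the partition, we may assume that it contains every $\theta_i$. Give weight zero to its other points.

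First suppose that the densities $p_{t_k}$ are the rows of a matrix $P$ as in Lemma 2, and that all weights are positive. Then $g^*=g_b$ and $\tau(t_k)=h(k)-h(1)$, so $\tau$ is increasing. Take $g=\sum_k\rho_k(g_{t_{k+1}}-g_{t_k})$. The left side of (3.1) is $Q(g)$. By (2.4), the Cauchy–Schwarz inequality and (4.1),

$$Q(g)=\sum_k\rho_k\Delta Pg(k)\le\Big\{\sum_k\rho_k^2\Delta h(k)\Big\}^{1/2}Q(g)^{1/2}.$$

This is (3.1).

Next suppose that $P$ is any finite, totally positive stochastic matrix with positive entries, and allow zero weights. Make $P$ square, either by repeating its last row with weight zero or by splitting columns into equal adjacent halves. Neither operation changes the covariances of the $Z(t_k)$. Approximate $P$ using (F2), renormalize the rows, and approximate $s$ by positive vectors. The limiting $Q$ is positive definite modulo constants, so the covariances converge and the conclusions pass to the limit.

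For the general case, each $g_\theta$ is a linear combination of the functions $f_t$ (see (A.2) below), and hence is a function of $T$. Group the values of $T$ by nested finite partitions into intervals that generate the Borel sets, and discard null cells. Each grouped family is a finite matrix with positive entries. It is totally positive, as one sees by integrating minors of $k$ over products of ordered cells. Its representers (2.4) are the $Q$-orthogonal projections of the $g_\theta$ onto the step functions of that partition. These step functions become dense among the functions of $T$, so the projections converge to $g_\theta$, and the conclusions again pass to the limit. ∎

## 5. Simultaneous Bands and the Choice of Design

Let $\Phi$ be the standard normal distribution function. Let $\hat V$ be any consistent estimator of $V$, such as the usual plug-in estimator (Kong et al. (2003)), and put $\mathrm{se}=(\hat V/n)^{1/2}$.

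**Corollary 2.** *For an exponential family satisfying the assumptions of Theorem 1, with $V>0$, and for every $z>0$,*

$$\liminf_n\ \Pr\Big\{\sup_\theta|\varepsilon(\theta)|\le z\,\mathrm{se}\Big\}\ge\Pr\Big\{\sup_{[0,1]}|B|\le z\Big\}\ge1-4\Phi(-z), \tag{5.1}$$

$$\liminf_n\ \Pr\Big\{\sup_{t,t'}|\varepsilon(t')-\varepsilon(t)|\le z\,\mathrm{se}\Big\}\ge\Pr\Big\{\sup_{[0,1]}B-\inf_{[0,1]}B\le z\Big\}\ge1-8\Phi(-z). \tag{5.2}$$

**Proof.** By Anderson (1955), enlarging the covariance matrix of a centered normal vector cannot increase the probability of a symmetric convex set. Apply this and Theorem 1 on finite grids, and let the grids become dense. Lemma 1 and the continuity of the Brownian distribution functions give the first inequality in each display.

The reflection principle gives the second inequality in (5.1). The range of $B$ is the larger of its maximal fall and its maximal rise. By Lévy's theorem, each of these is distributed as $\sup|B|$, which gives the second inequality in (5.2). ∎

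Thus the whole curve needs only the Bonferroni correction for two comparisons, and all ratios together need only the correction for four.

Table 1. Multiples of the end-to-end standard error (rounded)

| Level | End-to-end ratio | All $c(\theta)/c(a)$ | All $c(t')/c(t)$ |
|---|---|---|---|
| 90% | 1.645 | 1.960 | 2.241 |
| 95% | 1.960 | 2.241 | 2.498 |
| 99% | 2.576 | 2.807 | 3.023 |

At the 95% level, about 31% more draws extend a given accuracy from the end-to-end ratio to the whole curve. About 62% more extend it to all ratios.

Corollary 1 also reduces a minimax design problem to the problem for one ratio. For every design in $[a,b]$ satisfying (2.2), we have $\max_{t,t'}V(t,t')=V(a,b)$. Among such designs, any choice of sampling points and proportions that is optimal for $c(b)/c(a)$ is therefore minimax for all the ratios.

## 6. Theoretical Illustrations

(I) *The bound is sharp.* This is true for every design that samples the left endpoint, including the two-sample design.

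**Theorem 2.** *Fix $a=\theta_1<\cdots<\theta_m\le b$, the proportions $s_i$, and an integer $N\ge1$. There is a sequence of exponential families on a finite set, each with points $a=t_0<\cdots<t_N=b$, along which*

$$V^{-1/2}\big(Z(t_0),\dots,Z(t_N)\big)\ \to\ \big(B(0),B(1/N),\dots,B(1)\big)$$

*in distribution. Consequently, the Brownian probabilities in* (5.1) *and* (5.2) *cannot be replaced by larger numbers.*

The construction is in the Appendix. In these families, raising $\theta$ acts as a sequence of nested truncations.

(II) *Monotone likelihood ratios are not enough for* (3.1). On three points, take the five densities

$$(1,0,0),\quad(\tfrac12,\tfrac12,0),\quad(\tfrac13,\tfrac13,\tfrac13),\quad(0,\tfrac12,\tfrac12),\quad(0,0,1),$$

and sample only the middle one. All $2\times2$ minors are non-negative, but the middle three rows have a negative determinant. Here $g_\theta=3(p_\theta-p_a)$, and each increment of $\tau$ equals $3/2$. For $\rho=(1,0,0,-1)$, the left side of (3.1) is $9/2$ and the right side is $3$.

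The failure persists after multiplication by a positive, totally positive stochastic matrix close to the identity, which removes the zeros.

(III) *Convex regions are not safe with two parameters.* Let $p_\theta=N(\theta,I_2)$, and take $n/3$ draws at each vertex of an equilateral triangle with side $\mu$. Lemma 1's expansion (2.5) and formula (2.6) do not use the ordering of the parameter, and they apply here.

Each edge is a one-parameter exponential family, and the draws from the third vertex only enlarge $Q$. For the two vertices of an edge, $\lambda\ge(n/3)\Phi(-\mu/2)$. By (2.6), (3.2) and Corollary 1, any two points on one edge satisfy $V(t,t')\le3/\Phi(-\mu/2)$. Any two edges share a vertex, so

$$V(t,t')\le\frac{12}{\Phi(-\mu/2)}=\exp\{\mu^2/8+O(\log\mu)\}$$

for all $t,t'$ on the boundary.

Now let $o$ be the center, and let $g$ be the indicator of the unit disc around it. Then $E_og=1-e^{-1/2}$. At each vertex, $E_{\theta_i}g\le\kappa$, where $\kappa=\Phi(1-\mu/\sqrt3)$. For large $\mu$, (2.6) gives

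$$V(\theta_1,o)\ge\frac{(1-e^{-1/2}-\kappa)^2}{\kappa}=\exp\{\mu^2/6-O(\mu)\}.$$

The variance at the center thus exceeds every variance on the boundary by a factor of at least $\exp\{\mu^2/24-O(\mu)\}$.

## 7. Extensions – Finite Samples and Dependent Draws

Lemma 1 holds the family fixed as $n$ grows. One might worry that the curve needs many more draws than the end-to-end ratio before the approximation applies. For two samples, the overlap count $\lambda$ in (3.2) controls the curve at every sample size.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every one-parameter exponential family, with $n_1\ge1$ and $n_2\ge1$ independent draws at $a$ and $b$ respectively, and for $0<x\le1$,*

$$\Pr\Big\{\sup_{a\le\theta\le b}|\varepsilon(\theta)|>x\Big\}\le\frac{C}{\lambda x^2}=\frac C{x^2}\Big(\frac Vn+\frac1{n_1}+\frac1{n_2}\Big).$$

The proof is in the Appendix. It uses a different argument from Theorem 1 and does not give a sharp constant.

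Suppose next that the $m$ samples come from independent stationary Markov chains. Assume that in chain $i$ the asymptotic variance of every square-integrable $g$ is at most $\gamma\,\mathrm{Var}_{\theta_i}(g)$, as holds for some $\gamma$ when the chains are reversible with a spectral gap. Whenever (2.5) remains valid, the limiting covariance is then at most $\gamma$ times that of $Z$, so (3.1) holds with $\gamma\tau$ on the right. Here $\tau$ and $V$ are still the quantities for independent draws. We make no comparison with the end-to-end variance under the chains themselves.

## 8. Epilogue – Related Work and Open Problems

Estimator (2.3), its covariance and its efficiency were developed by Vardi (1985), Gill, Vardi and Wellner (1988), Geyer (1994), Kong et al. (2003) and Tan (2004). In physics it is due to Ferrenberg and Swendsen (1989) and Shirts and Chodera (2008). Micaletto (2026) expresses the variances between sampled densities as effective resistances, and proves finite-sample bounds for those ratios in terms of the overlap count. Theorem 3 shows that, for two samples, the same count controls the unsampled densities as well.

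For whole families of constants, Buta and Doss (2011) obtain asymptotic variances and use them to choose the sampling points. Doss and Park (2018) prove functional limit theorems and construct simultaneous bands by batching. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026, Proposition 5) bound the off-grid variance of a related estimator. Their bound has an on-grid term that carries the number of grid points as a factor, and a further term that depends on the unsampled density. These papers allow more general families than ours. To our knowledge, no earlier result bounds the interior error of bridge sampling by its end-to-end variance alone.

Closest in spirit are Huber and Schott (2014) and Harris and Kolmogorov (2024). They construct special algorithms that estimate a partition function at all temperatures, and the latter match the best worst-case order of cost then known for a single ratio. Theorem 1 is a first-order statement for the standard estimator. It holds separately for each family and each design, and its constant is sharp.

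Bands based on $\sup|B|$ are familiar in survival analysis (Gill (1980)), where the limit process is itself a martingale. The factorization in Step 2 is the corner-cutting representation of geometric design (Goodman and Micchelli (1988)). What we add to it is the flux (4.3), the balance equation (4.5), and the resulting inequality (4.1).

Three questions remain open here. Does Corollary 1 hold under monotone likelihood ratios alone? Is $V(t,t')$ monotone under inclusion of intervals when some draws lie outside them? Does Theorem 3 extend to $m$ samples with a constant free of $m$?

## Appendix

**Proof of Lemma 1.** Let $\mathbb P_n$ be the pooled empirical distribution, and let $\mathbb P$ have density $p_{mix}$. Put $\pi_l=s_lf_{\theta_l}$, $u(\theta)=\log\{\hat c(\theta)/c(\theta)\}$ and $u_l=u(\theta_l)$, normalized by $u_1=0$.

Since the densities have a common support, the $u_l$ are uniquely defined and are $O_p(n^{-1/2})$ (Vardi (1985); Gill, Vardi and Wellner (1988)). Equation (2.3) reads

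$$e^{u(\theta)}=\mathbb P_n\Big[f_\theta\Big/\sum_l\pi_le^{-u_l}\Big].$$

The $\pi_l$ are non-negative and sum to one, and $\mathbb Pf_\theta=1$. Taylor expansion and the law of large numbers give

$$u(\theta)=(\mathbb P_n-\mathbb P)f_\theta+\sum_ls_lu_lE_{\theta_l}f_\theta+o_p(n^{-1/2}). \tag{A.1}$$

Writing out (2.4) gives

$$g_\theta=f_\theta-f_a+\sum_ls_l(E_{\theta_l}g_\theta)f_{\theta_l}. \tag{A.2}$$

Combine the equations (A.1) at $\theta,a,\theta_1,\dots,\theta_m$ with the coefficients in (A.2). The term $\sum_ls_lu_lE_{\theta_l}g_\theta$ appears on both sides and cancels, leaving (2.5).

For an exponential family, $\{f_\theta\}$ is a VC-subgraph class whose envelope is a multiple of $f_a+f_b$. It is therefore Donsker for each sample, and the classes $\{f_\theta\pi_l\}$ are Glivenko–Cantelli (van der Vaart and Wellner (1996), Chapter 2). So (A.1) holds uniformly in $\theta$. The map $\theta\mapsto f_\theta$ is continuous in $L^2(p_{mix})$. Hence so is $\theta\mapsto g_\theta$, when we choose $\mathbb Pg_\theta=0$. Weak convergence and continuity of $Z$ follow. ∎

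**Proof of Theorem 2.** By an affine change of parameter, take $[a,b]=[0,1]$. On $\{0,\dots,N\}$, let $q_*$ be the probability vector with

$$q_*\{0,\dots,N-k\}=(1+k/N)^{-1},\qquad k=0,\dots,N.$$

For $M>1$, put $T(0)=0$ and $T(w)=-M^{2w-1}$ for $w\ge1$. Take $t_0=0$ and $t_k=M^{-2(N-k)}$ for $k\ge1$. As $M\to\infty$,

$$p_{t_k}/q_*\to\psi_k=(1+k/N)\,1\{w\le N-k\}.$$

For each fixed $\theta_i>0$, the density $p_{\theta_i}$ tends to the point mass at $0$. Thus $Q$ tends to $s_1\mathrm{Var}_{q_*}$, which is positive definite modulo constants. It follows that $g_{t_k}\to(\psi_k-1)/s_1$ modulo constants, and

$$\mathrm{Cov}\{Z(t_k),Z(t_l)\}\to\frac{E_{q_*}(\psi_k\psi_l)-1}{s_1}=\frac{\min(k,l)}{Ns_1}.$$

In particular $V\to1/s_1$, which proves the first assertion. A supremum over $[a,b]$ is at least the maximum over the $t_k$, so letting $N\to\infty$ proves the second. ∎

**Proof of Theorem 3.** Let $\hat\nu$ be the counting measure of the $n$ values $\pi(w_{ij})$ in $[0,1]$, and let $\nu$ be its expectation. Then $\lambda=\nu\{\pi(1-\pi)\}$.

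Call an interval *anchored* if it lies in $[1/2,1]$ and contains $1/2$, or if it lies in $[0,1/2)$ and has right endpoint $1/2$. Each of these two families is nested. Put

$$\Xi=\sup_{I\ \mathrm{anchored}}\frac{|\hat\nu(I)-\nu(I)|}{\lambda+\nu(I)}.$$

Within one family, consider the intervals with $2^k\lambda\le\lambda+\nu(I)<2^{k+1}\lambda$. Their union has $\nu$-measure at most $2^{k+1}\lambda$. Symmetrization, followed by Doob's inequality conditionally on the draws, bounds $E\sup|\hat\nu(I)-\nu(I)|^2$ over these intervals by $16\cdot2^{k+1}\lambda$. Dividing by $(2^k\lambda)^2$ and summing over $k\ge0$ and both families gives

$$E\,\Xi^2\le128/\lambda. \tag{A.3}$$

Let $f\ge0$ be continuous and concave on $[0,1]$, with maximum $f^*$. Then $f(\pi)\ge f^*\min(\pi,1-\pi)$, so $f(1/2)\ge f^*/2$ and $\nu f\ge f^*\lambda$.

For $0<y\le f^*$, the level set $A_y=\{f\ge y\}$ is an interval. It is contained in $A'_y=A_{\min(y,f^*/2)}$, which contains $1/2$. So $A_y$ is a disjoint union or a difference of at most two anchored intervals inside $A'_y$. Integrating over $y$ gives

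$$|\hat\nu f-\nu f|\le2\Xi\int_0^{f^*}\{\lambda+\nu(A'_y)\}\,dy\le2\Xi(\lambda f^*+2\nu f)\le6\,\Xi\,\nu f. \tag{A.4}$$

Normalize by $\hat c(a)=c(a)$, and put $\delta=\varepsilon(b)$. For $\theta=(1-t)a+tb$, the function $f=p_\theta/(n_1p_a+n_2p_b)$ is a multiple of $(1-\pi)^{1-t}\pi^t$. It is concave in $\pi$, and $\nu f=1$. By (2.3),

$$e^{\varepsilon(\theta)}=\hat\nu\Big\{\frac{f}{1-\pi+\pi e^{-\delta}}\Big\},\qquad\text{so}\qquad|\varepsilon(\theta)|\le|\delta|+|\log\hat\nu f|. \tag{A.5}$$

At $\theta=a$, the same equation gives

$$U:=n_1-\hat\nu(1-\pi)=(1-e^{-\delta})\,\hat\nu\Big\{\frac{\pi(1-\pi)}{1-\pi+\pi e^{-\delta}}\Big\}.$$

For either sign of $\delta$, this and (A.4) imply

$$|U|\ge(1-e^{-|\delta|})\,\hat\nu\{\pi(1-\pi)\}\ge(1-e^{-|\delta|})(1-6\Xi)\lambda.$$

Also $EU=0$ and

$$\mathrm{Var}\,U\le n_1E_a\pi^2+n_2E_b(1-\pi)^2=\lambda.$$

By (A.3) and Chebyshev's inequality, we have $6\Xi\le x/4$ and $|U|\le x\lambda/4$ outside an event of probability at most $C/(\lambda x^2)$. When both bounds hold, $1-e^{-|\delta|}\le x/3$, so $|\delta|\le x/2$. Also $|\log\hat\nu f|\le x/3$ for every $\theta$, by (A.4). The result follows from (A.5). ∎
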